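# Boundedness thresholds for robustified covariance propagation in stochastic MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic model predictive control under polytopic uncertainty relies on matrices that bound the error covariance for every parameter value. Arcari et al. compute them recursively, taking the upper bound of least determinant at each step. We ask when this sequence stays bounded, and find that quadratic stability is not enough, even for arbitrarily small uncertainty.

Let $A_0$ be a stable nominal matrix of order $n\ge2$, whose eigenvalue moduli range from $b$ to $a$. For i.i.d. noise and one sufficiently small uncertain parameter, the sequence is bounded for all noise covariances if $2a^2<1+(\det A_0)^2$. If the inequality is reversed, the dominant eigenvalue is real and the data are generic, it grows exponentially for some noise covariance. For small polytopes with any number of vertices, $na^2<1+a^2b^2$ suffices. This threshold is sharp when $A_0$ is diagonalizable with real extreme eigenvalues. In both sharp cases we determine the worst growth rate.

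We also find the asymptotic uncertainty tolerance for noise of bounded condition number, and show that the procedure for correlated noise can diverge for scalar systems. Finally, optimizing the intermediate bounds jointly restores boundedness under quadratic stability and bounded noise variances.

## I. Introduction

Stochastic model predictive control (MPC) commonly enforces chance constraints by tightening them with probabilistic reachable sets, which are built offline from the covariance of an error state [2], [3]. Arcari, Iannelli, Carron and Zeilinger [1] extended this approach to polytopic parametric uncertainty. They propagate a covariance bound through the vertex models and replace the resulting matrices by their common upper bound of least determinant. Their constraint satisfaction result assumes a feasible tightened problem, so the usable task length depends on how these bounds grow. Since the true covariances are bounded under quadratic stability, it is natural to ask whether the computed ones are too.

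Previous work has studied the underlying operation, the Löwner ellipsoid of a union of ellipsoids, for switched systems. Allamigeon et al. [4] use it in a power iteration for quadratic invariants. Gaubert and Stott [5] prove that the noise-free map has a nonlinear eigenvector for irreducible families, and that the eigenvalue bounds the squared joint spectral radius from above. They also note that the map is not monotone. For $v$ vertex matrices with contraction factor $a$, John's theorem [6] and the fact that the least-determinant bound lies below the sum [5] give the elementary sufficient condition $\min\{n,v\}a^2<1$. The same two factors appear in the accuracy of ellipsoidal norms [7].

In this paper, we sharpen both parts of that condition and show that the sharpened versions are attained. The main idea is that vanishing uncertainty remains significant for an ellipsoid that is thin on the same scale. The enclosure error then persists, and its worst value is determined by the nominal spectrum. The upper bounds follow from a Lyapunov function that couples the largest eigenvalue of the covariance bound with the smaller ones. The lower bounds follow from exact geometric solutions of the recursion.

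Related limiting questions have been considered for ellipsoidal state estimation [8]. Covariance bounds are computed by semidefinite programming for ellipsoidal parameter sets in [9], and variance proxies are propagated by sequential trace minimization in [10]. We are not aware of earlier boundedness thresholds for the procedures of [1].

Section II states the problem. Section III treats i.i.d. noise, and Section IV treats correlated noise and gives a bounded construction. Examples follow in Section V. Longer proofs and auxiliary lemmas are in the Appendix.

### Notation

The symbol $\preceq$ denotes the Loewner order and $\|\cdot\|$ the Euclidean or spectral norm. For $S_1,\dots,S_v\succ0$, we write $\mathcal L(S_j)$ for the unique matrix of least determinant satisfying $X\succeq S_j$ for all $j$. A superscript $+$ marks the next iterate. Stable means Schur stable, and diagonalizable means diagonalizable over $\mathbb C$.

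## II. Problem formulation

We consider the error dynamics
$$e_{k+1}=A(\theta)e_k+w_k,\qquad e_0=0,\qquad e_k\in\mathbb R^n, \tag{1}$$
with zero-mean noise. The closed-loop matrix $A(\theta)$ is affine in a parameter $\theta$, which lies in a polytope $\Theta$. The matrices at the vertices $\theta^1,\dots,\theta^v$ are $A_1,\dots,A_v$. The standing assumption of [1] is the following.

**Assumption 1.** There are $P\succ0$ and $0<a<1$ such that $A_j^\top PA_j\preceq a^2P$ for all $j$.

For i.i.d. noise with covariance $\Sigma\succ0$, the recursion of [1, Sec. III-B] is
$$X_1=\Sigma,\qquad X_{k+1}=\mathcal L\big(A_jX_kA_j^\top+\Sigma\big). \tag{2}$$
We define its growth rate as $\gamma=\limsup_k\|X_k\|^{1/k}\ge1$. The reachable sets are scalings of $\{e: e^\top X_k^{-1}e\le1\}$. If $X_k$ is unbounded, tightening by these sets eventually empties any bounded constraint set.

We say that the recursion is *geometric with ratio $g$* if
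$$X_k=(1+g+\dots+g^{k-1})\,\Sigma\qquad\text{for all }k. \tag{3}$$

**Remark 1. Source of the growth.** Under Assumption 1, a large multiple $X$ of $P^{-1}$ satisfies $X\succeq A_jXA_j^\top+\Sigma$ for all $j$. A bounded admissible sequence therefore always exists, and any divergence is caused by the stepwise selection in (2).

## III. Boundedness under i.i.d. noise

Throughout this section, $n\ge2$ and $v\ge2$.

### A. Upper bounds on the growth rate

For $a>0$, $0\le b\le a$ and $0\le\Delta\le a^{2n}$, let $g_\infty(a,b)$ and $g_v(a,\Delta)$ be the largest positive solutions of
$$g+\frac{a^2b^2}{g}=na^2\qquad\text{and}\qquad g+\frac{(v-1)\Delta}{g^{\,n-1}}=va^2, \tag{4}$$
respectively.

Both equations have the form $\varphi(g)=N$, where $\varphi(t)=t+ct^{1-d}$ is convex and $\varphi(a^2)\le N$. Thus $\{\varphi\le N\}$ is an interval containing $a^2$, with right endpoint $g$. For $t>a^2$, it follows that $g<t$ if and only if $\varphi(t)>N$. In particular, $g$ is upper semicontinuous in the data. Substitution also gives $(n-1)a^2\le g_\infty\le na^2$.

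**Theorem 1.** *(Growth bounds)* Suppose that $b^2P\preceq A_j^\top PA_j\preceq a^2P$ for some $P\succ0$ and all $j$. Let $\Delta=\min_j(\det A_j)^2$. Then, for every $\Sigma\succ0$,
$$\gamma\le\max\big\{1,\ \min\{g_\infty(a,b),\,g_v(a,\Delta)\}\big\}.$$
If $a<1$, the sequence (2) is bounded whenever
$$na^2<1+a^2b^2\qquad\text{or}\qquad va^2<1+(v-1)\Delta. \tag{5}$$

*Proof.* By Lemma 1, we may change coordinates so that $P=I$. Write $X=X_k$ and $S_j=A_jXA_j^\top+\Sigma$. All iterates satisfy $X_k\succeq\Sigma$.

*(i) The bound $g_\infty$.* Let $m$ and $M$ be the extreme eigenvalues of $X$, and set $s=m+M$ and $\pi=mM$. Since $(X-mI)(MI-X)\succeq0$, we have the Kantorovich-type inequality
$$\|Xq\|^2+\pi\|q\|^2\le s\,q^\top Xq\qquad\text{for all }q. \tag{6}$$
Lemma 1 provides vectors $z_i$ and indices $j(i)$ with
$$\sum_i z_iz_i^\top=(X^+)^{-1},\qquad X^+z_i=S_{j(i)}z_i. \tag{7}$$
Put $q_i=A_{j(i)}^\top z_i$, so that $A_{j(i)}Xq_i=(X^+-\Sigma)z_i$. Then
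$$a^2\sum_i\|Xq_i\|^2\ge\operatorname{tr}\big[(X^+-\Sigma)(X^+)^{-1}(X^+-\Sigma)\big]\ge s^+-2\operatorname{tr}\Sigma,$$
$$\sum_i\|q_i\|^2\ge b^2\operatorname{tr}(X^+)^{-1}\ge\frac{b^2s^+}{\pi^+},\qquad \sum_iq_i^\top Xq_i=\sum_i z_i^\top(X^+-\Sigma)z_i\le n.$$
Summing (6) over the $q_i$ gives
$$s^+\big(1+a^2b^2\,\pi/\pi^+\big)\le na^2s+2\operatorname{tr}\Sigma.$$
Lemma 3 applies with $d=2$.

*(ii) The bound $g_v$.* Apply a congruence that maps $X^+$ to $I$, and let $\tilde S_j\preceq I$ be the image of $S_j$. By Lemma 1, there are $\Pi_j\succeq0$ with $\sum_j\Pi_j=I$ and $(I-\tilde S_j)\Pi_j=0$. Moreover,
$$\lambda_{\min}(\tilde S_j)\ge\det\tilde S_j\ge\delta:=\Delta\det X/\det X^+ .$$
Considering the range and the kernel of $\Pi_j$ separately shows that $I-\tilde S_j\preceq(1-\delta)(I-\Pi_j)$. Summing over $j$ and undoing the congruence yields $(1+(v-1)\delta)X^+\preceq\sum_jS_j$. Hence
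$$\|X^+\|\Big(1+(v-1)\Delta\frac{\det X}{\det X^+}\Big)\le va^2\|X\|+v\|\Sigma\|.$$
Lemma 3 applies with $d=n$, $s_k=\|X_k\|$ and $\pi_k=\det X_k$.

Finally, for $a<1$ the conditions (5) state that $g_\infty<1$ or $g_v<1$. ∎

### B. One uncertain parameter

In this subsection and the next, $A_0$ is a stable nominal matrix, and $a$ and $b$ denote the largest and smallest moduli of its eigenvalues. Assumption 1 holds for every polytope sufficiently close to $A_0$.

**Theorem 2.** *(Threshold for one parameter)* Let $A(\theta)=A_0+\theta E$ with $|\theta|\le\epsilon$.

(i) If $2a^2<1+(\det A_0)^2$, then for all sufficiently small $\epsilon$, the sequence (2) is bounded for every $\Sigma\succ0$.

(ii) Let $2a^2>1+(\det A_0)^2$. Suppose that $A_0$ is nonsingular and has an algebraically simple real eigenvalue of modulus $a$, with eigenvector $u$. Suppose also that $(A_0,[u\ \ Eu])$ is controllable. Then, for every sufficiently small $\epsilon>0$, there is $\Sigma_\epsilon\succ0$ for which (2) is geometric with a ratio $g_\epsilon>1$. Furthermore,
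$$\lim_{\epsilon\downarrow0}g_\epsilon=\lim_{\epsilon\downarrow0}\ \sup_{\Sigma\succ0}\gamma=g_2\big(a,(\det A_0)^2\big)>1.$$

*Proof.* See Appendix A. ∎

The nondegeneracy conditions in (ii) hold for almost every pair $(A_0,E)$ whose dominant eigenvalue is real. The limiting rate does not depend on $E$. At $\epsilon=0$, the recursion is exact and bounded, so the worst-case rate is discontinuous there.

### C. General polytopes

**Theorem 3.** *(Threshold for arbitrary polytopes)*

(i) If $na^2<1+a^2b^2$, then (2) is bounded for every $\Sigma\succ0$ and every polytope in some neighborhood of $A_0$.

(ii) Let $na^2>1+a^2b^2$. Suppose that $A_0$ is diagonalizable and that two of its eigenvalues, counted with multiplicity, are real with moduli $a$ and $b$. Then every neighborhood of $A_0$ contains a polytope through $A_0$, with at most $4n$ vertices, for which (2) is geometric with ratio $g_\infty(a,b)>1$ for some $\Sigma\succ0$. All matrices in this polytope have the same spectrum as $A_0$. As the neighborhood shrinks, the supremum of $\gamma$ over all polytopes in it and all $\Sigma$ tends to $g_\infty(a,b)$.

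(iii) Let $A_0$ be any diagonalizable stable matrix with $(n-2)a^2>2$. Then every neighborhood of $A_0$ contains a polytope through $A_0$ for which (2) is geometric with a ratio of at least $(n-2)a^2/2$, for some $\Sigma\succ0$.

*Proof.* See Appendix B. ∎

Thus, at any diagonalizable nominal matrix, a guarantee for all small polytopes and all noise covariances requires a spectral radius of order $n^{-1/2}$ or less.

### D. Noise with bounded condition number

The covariances in Theorems 2 and 3 become ill-conditioned as the uncertainty shrinks. We now exclude this. Let $\epsilon^\star(a,\kappa)$ be the supremum of all $\epsilon$ such that (2) is bounded whenever
$$\|A_0\|\le a,\qquad \|A_j-A_0\|\le\epsilon\ \text{ for all }j,\qquad I\preceq\Sigma\preceq\kappa I.$$

**Theorem 4.** *(Uncertainty tolerance)* For fixed $n\ge2$ and $\kappa\ge1$, as $a\uparrow1$,
$$\epsilon^\star(a,\kappa)=(1+o(1))\,\frac{2\,(1-a^2)^{3/2}}{3\sqrt{3(n-1)\kappa}}.$$

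*Proof.* See Appendix C. ∎

These systems satisfy Assumption 1 for all $\epsilon<1-a$. Even with $\Sigma=I$, the recursion therefore tolerates only a vanishing fraction of that stability margin as $a\uparrow1$.

## IV. Correlated noise and a bounded construction

### A. The sequential procedure

Fix $k$, and let $W_k\succ0$ be the covariance of $(w_0,\dots,w_{k-1})$. For $i=1,\dots,k-1$, define the linear maps
$$G_i(\theta):(e_i,w_i,w_{i+1},\dots,w_{k-1})\mapsto(A(\theta)e_i+w_i,\,w_{i+1},\dots,w_{k-1}).$$
In this notation, Algorithm 1 of [1] starts from $Y_1=W_k$ and repeats two steps.

1. *Inner bound.* Form the matrices $G_i(\theta^j)Y_iG_i(\theta^j)^\top$. Replace their leading $n\times n$ blocks by the common bound $\mathcal L$ of these blocks.
2. *Outer bound.* Let $Y_{i+1}$ be the bound $\mathcal L$ of the resulting matrices.

The output is $\bar X_k=Y_k$. The outer bound can inflate the covariance of future noise, on which the stable dynamics have not yet acted.

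**Theorem 5.** *(Scalar systems with autoregressive noise)* Let $n=1$, $A(\theta)=\theta$ and $\mathbb E[w_iw_l]=\phi^{|i-l|}$. Let $\Theta=[\theta_0-\epsilon,\theta_0+\epsilon]$, where $0<\epsilon\le\theta_0$ and $\theta_0+\epsilon<\phi<1$.

(i) If $\phi(\phi+\epsilon)<1$, then $\bar X_k$ is bounded.

(ii) We have
$$\liminf_k\bar X_k^{1/k}\ge\phi^2(1+\epsilon\chi),\qquad \chi=\frac{\phi^3(\phi-\theta_0-\epsilon)}{\phi+\epsilon-\phi^2\theta_0}.$$

*Proof.* See Appendix D. ∎

Consequently, every nondegenerate interval $\Theta\subset[0,1)$ gives exponential divergence for all $\phi$ close to one. No contraction factor is small enough to prevent this. For fixed $\theta_0$ and $(\phi,\epsilon)\to(1,0)$, we have $\chi\to1$, and the two parts locate the transition at $\epsilon\sim1-\phi^2$.

### B. Joint optimization of the intermediate bounds

Optimizing a whole sequence of covariance bounds by semidefinite programming is an existing approach; see [9]. The following version keeps the determinant criterion and needs no Lyapunov matrix. For each $k$, solve the convex problem
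$$\max_{Q_i\succeq0}\ \log\det Q_k\quad\text{s.t.}\quad Q_1=W_k^{-1},\quad G_i(\theta^j)^\top Q_{i+1}G_i(\theta^j)\preceq Q_i\ \ \forall i,j, \tag{8}$$
and set $\hat X_k=Q_k^{-1}$.

**Theorem 6.** *(Bounded covariance tube)*

(i) For all $\theta\in\Theta$, $\hat X_k\succeq\operatorname{Var}[e_k]$.

(ii) We have $\det\hat X_k\le\det\bar X_k$, and for i.i.d. noise also $\det\hat X_k\le\det X_k$.

(iii) If Assumption 1 holds and $\operatorname{Var}[w_i]\preceq\sigma^2P^{-1}$ for all $i$, then
$$\operatorname{tr}(P\hat X_k)\le\frac{n\sigma^2}{(1-a)^2}\qquad\text{for all }k.$$
For uncorrelated noise, the denominator can be replaced by $1-a^2$.

*Proof.* For positive definite $Y$ and $Y^+$, the inequalities $GYG^\top\preceq Y^+$ and $G^\top(Y^+)^{-1}G\preceq Y^{-1}$ are equivalent. Hence the inverses of the matrices $Y_i$ of Section IV-A are feasible. For i.i.d. noise, so are the inverses of $\operatorname{diag}(X_i,\Sigma,\dots,\Sigma)$. The feasible set is compact because each $G_i$ has full row rank. The maximum is therefore attained, and (ii) follows.

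By matrix convexity, the constraints extend to all $\theta\in\Theta$. With $G=G_{k-1}(\theta)\cdots G_1(\theta)$, they give $G^\top Q_kG\preceq W_k^{-1}$. This is equivalent to $GW_kG^\top\preceq\hat X_k$, which is (i).

For (iii), put $p_i=(1-a)a^{k-1-i}$ and $d_i=\sigma^2/p_i$. Since $\sum_ip_i\le1$, the Cauchy–Schwarz inequality gives $W_k\preceq\operatorname{diag}(d_0,\dots,d_{k-1})\otimes P^{-1}$. Let $c_1=d_0$ and $c_{i+1}=a^2c_i+d_i$. Then $W_k^{-1}$, followed by the inverses of
$$\operatorname{diag}(c_i,d_i,\dots,d_{k-1})\otimes P^{-1},\qquad i\ge2,$$
is feasible, and $c_k\le\sigma^2/(1-a)^2$.

First-order optimality gives $\operatorname{tr}(\hat X_k\tilde Q_k)\le n$ for every feasible $\tilde Q$. Thus $\operatorname{tr}(P\hat X_k)\le nc_k$; for $k=1$ this is immediate. For uncorrelated noise, use $d_i=\sigma^2$ instead. ∎

**Remark 2. Sharpness of the constants.** For $A=aI$ and $P=I$, the true covariance approaches these bounds under nearly constant noise and white noise, respectively. No valid construction can improve either constant.

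## V. Illustrative examples

All values below are evaluations of the formulas above.

**An uncertain coupling gain.** Let
$$A(\theta)=\begin{bmatrix}0.9&0\\ \theta&0.5\end{bmatrix},\qquad|\theta|\le\epsilon,\qquad\Sigma=\operatorname{diag}(1,\epsilon^2/0.56).$$
Assumption 1 holds for every $\epsilon>0$, with a diagonal $P$. After $\Sigma$ is normalized to $I$, the matrices $A_j\Sigma A_j^\top$ have diagonal entries $0.81$ and off-diagonal entries $\pm0.9\sqrt{0.56}$. By Lemma 2, the recursion is geometric with ratio $0.81+0.9\sqrt{0.56}\approx1.483$, for every $\epsilon>0$. At $k=30$, it bounds the first variance by more than $2.8\cdot10^5$. The true value never exceeds $5.27$.

**A strongly contracting system.** For $A_0=0.32\,I_{10}$, Theorem 3 gives arbitrarily small polytopes with growth rate approximately $1.014$.

**Correlated noise.** For $\Theta=[0.45,0.55]$ and $\phi=0.99$, Theorem 5 gives a growth rate of at least $1.018$. Problem (8) returns a valid bound below $5$ for every $k$.

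## VI. Conclusions

The least-determinant covariance recursion of [1] has stability conditions of its own, which are more restrictive than quadratic stability. For vanishing uncertainty and i.i.d. noise, we determined them exactly under the assumptions of Theorems 2 and 3, which require real dominant or real extreme eigenvalues. Under correlated noise, divergence already occurs in one dimension. These results leave the validity of the bounds in [1] intact, but they limit the task lengths over which the bounds can be used. Problem (8) gives uniformly bounded replacements at the price of a larger offline program. The exact thresholds for complex extreme eigenvalues, and for a prescribed intermediate number of vertices, remain open.

## VII. Appendix

### A. Proof of Theorem 2

For every $\eta>0$, scaling the real Jordan form gives coordinates in which the singular values of $A_0$ lie in $[b-\eta,a+\eta]$. Theorem 1 and upper semicontinuity then prove part (i) of Theorems 2 and 3. They also prove the upper bounds on the limiting rates in both theorems. It remains to construct the geometric solutions.

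**Rescaling.** Choose coordinates with $A_0=\operatorname{diag}(\lambda,B)$, $|\lambda|=a$, and $u$ the first basis vector. Let $h$ be the lower left block of $E$. Then $(B,h)$ is controllable, $B$ is invertible, and $\lambda$ is not an eigenvalue of $B$. With $H=\operatorname{diag}(1,\epsilon I)$,
$$A_\pm^\epsilon:=H^{-1}(A_0\pm\epsilon E)H=A_\pm^0+O(\epsilon),\qquad A_\pm^0=\begin{bmatrix}\lambda&0\\ \pm h&B\end{bmatrix}.$$
On positive definite matrices with $X_{11}=1$, let $F_\epsilon(X)$ be $\mathcal L(A_\pm^\epsilon XA_\pm^{\epsilon\top})$ divided by its $(1,1)$ entry. This map is jointly continuous in $(\epsilon,X)$ near $\epsilon=0$. By Lemma 2, each fixed point gives a geometric solution with $\Sigma_\epsilon=HXH^\top$, and the normalizing entry is its ratio.

**The limiting map.** Parametrize
$$X=L_r\operatorname{diag}(1,Y)L_r^\top,\qquad L_r=\begin{bmatrix}1&0\\ r&I\end{bmatrix},\qquad Y\succ0.$$
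Since $A_\pm^0L_r=L_{Br/\lambda}A_\pm^0$, it suffices to evaluate $\mathcal L$ at $r=0$. There, symmetry under $\operatorname{diag}(1,-I)$ forces the form $\operatorname{diag}(a^2\alpha,W)$. By a Schur complement, this matrix is feasible exactly when $\alpha>1$ and
$$W\succeq BYB^\top+\tfrac{\alpha}{\alpha-1}hh^\top .$$
Equality holds at the optimum. With $\omega=h^\top(BYB^\top)^{-1}h>0$, the determinant is proportional to $\alpha(1+\omega\alpha/(\alpha-1))$. Its minimizer $\alpha=\alpha(Y)$ satisfies
$$\alpha=1+\sqrt{\frac{\omega}{1+\omega}},\qquad\text{equivalently}\qquad1+\frac{\alpha\omega}{\alpha-1}=\frac1{2-\alpha},\quad 1<\alpha<2. \tag{9}$$
Thus $F_0$ is the smooth map
$$r^+=\frac{Br}{\lambda},\qquad Y^+=\frac1{a^2\alpha}\Big(BYB^\top+\frac{\alpha}{\alpha-1}hh^\top\Big). \tag{10}$$
The matrix determinant lemma and (9) give
$$\frac{\det Y^+}{\det Y}=\frac{(\det B)^2}{(2-\alpha)(a^2\alpha)^{n-1}}. \tag{11}$$

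**A fixed point.** Let $g=g_2(a,(\det A_0)^2)>1$ and $\alpha_*=g/a^2>1$. Equation (4) reads $2-\alpha_*=(\det B)^2g^{1-n}>0$. Since $B/\sqrt g$ is stable and $(B,h)$ is controllable, the Stein equation
$$gY_*=BY_*B^\top+\tfrac{\alpha_*}{\alpha_*-1}hh^\top$$
has a positive definite solution. Taking determinants shows that $\alpha_*$ satisfies the second form of (9) at $Y_*$. Hence $x_*=(0,Y_*)$ is a fixed point of $F_0$ with ratio $g$.

**Persistence.** We claim that $J=I-DF_0(x_*)$ is invertible. The map (10) is decoupled, and $I-B/\lambda$ is invertible. Suppose that the derivative of the $Y$-component fixes a direction $\dot Y$, and let $\dot\alpha$ be the corresponding derivative of $\alpha$. Logarithmic differentiation of (11) gives
$$0=\Big(\frac1{2-\alpha_*}-\frac{n-1}{\alpha_*}\Big)\dot\alpha .$$
The coefficient equals $\varphi'(g)/(2-\alpha_*)$. It is positive because $\varphi$ is convex and $\varphi(1)<\varphi(g)$. So $\dot\alpha=0$, and (10) gives $g\dot Y=B\dot YB^\top$. This forces $\dot Y=0$ and proves the claim.

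Now
$$x+J^{-1}(F_\epsilon(x)-x)=x_*+o(\|x-x_*\|)+J^{-1}(F_\epsilon-F_0)(x).$$
Given any sufficiently small closed ball around $x_*$, this continuous map sends the ball into itself for all sufficiently small $\epsilon$. Brouwer's theorem gives fixed points of $F_\epsilon$ that converge to $x_*$. Their ratios converge to $g$ by continuity. ∎

### B. Proof of Theorem 3

Part (i) and the limiting upper bound were proved in Appendix A.

For the constructions, put $A_0$ in real block diagonal form with normal blocks. We find $g>1$, block lower triangular matrices $T_j$, and vectors $y_j$ such that
$$\|T_j\|\le1,\qquad T_jT_j^\top y_j=y_j,\qquad\frac1v\sum_jy_jy_j^\top=I,\qquad\frac1v\sum_jT_j=\frac{A_0}{\sqrt g}. \tag{12}$$
The diagonal blocks of every $T_j$ will be those of $A_0/\sqrt g$.

Given these, let $H$ scale the successive blocks by $1,t,t^2,\dots$, and set
$$A_j=\sqrt g\,HT_jH^{-1},\qquad\Sigma=HH^\top,\qquad Z_j=\tfrac1vH^{-\top}y_jy_j^\top H^{-1}.$$
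Lemma 2 shows that (2) is geometric with ratio $g$. The matrices $A_j$ average to $A_0$ and converge to it as $t\to0$. By triangularity, all their convex combinations have the spectrum of $A_0$.

**Part (ii).** Take $g=g_\infty(a,b)$ and write $A_0/\sqrt g=\operatorname{diag}(\alpha,D,\beta)$, where
$$|\beta|\le|\alpha|<1,\qquad\|D\|\le|\alpha|,\qquad\alpha^{-2}+\beta^2=n.$$
For $n\ge3$, let $s$ range over $\pm1$, and let $\eta$ range over the signed coordinate vectors of $\mathbb R^{n-2}$ scaled by $m=\sqrt{n-2}$. Define
$$T=\begin{bmatrix}\alpha&0&0\\ \alpha\eta&D&0\\ \alpha(1-\beta^2)s&-s\eta^\top D&\beta\end{bmatrix},\qquad y=\begin{bmatrix}1\\ \eta\\ s\end{bmatrix}.$$
The two averages in (12) are immediate. Multiplication gives $T^\top y=(1/\alpha,0,\beta s)$, and then $TT^\top y=y$.

For the norm, factor $T=T'\operatorname{diag}(1,D/\alpha,1)$, where $T'$ is $T$ with $D$ replaced by $\alpha I$. It suffices to show $\|T'\|\le1$. The matrix $T'$ is orthogonally similar to the direct sum of $\alpha I_{n-3}$ and
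$$\begin{bmatrix}\alpha&0&0\\ \alpha m&\alpha&0\\ \alpha(1-\beta^2)&-\alpha m&\beta\end{bmatrix}.$$
One squared singular value of this block is $1$, since $T'T'^\top y=y$. Its determinant and Frobenius norm show that the other two satisfy
$$\mu_1\mu_2=\alpha^4\beta^2<1,\qquad\mu_1+\mu_2=1-\alpha^2+\beta^2+\alpha^2\beta^4 .$$
Therefore $(1-\mu_1)(1-\mu_2)=(\alpha^2-\beta^2)(1+\alpha^2\beta^2)\ge0$, and both are at most $1$.

For $n=2$, omit the middle block. The singular values of $T$ are then $1$ and $|\alpha\beta|$.

**Part (iii).** Write $A_0=\operatorname{diag}(aR,B)$, where $R$ is orthogonal of order $p\in\{1,2\}$, $BB^\top$ is diagonal, and $\|B\|\le a$. Let $g$ be the largest solution of
$$pg/a^2+\|B\|_F^2/g=n.$$
The left side is at most $n$ at $(n-p)a^2/p$. Hence $g\ge(n-2)a^2/2>1$.

Set $\alpha=a/\sqrt g$ and $\Omega=I-BB^\top/g\succ0$. Let $y=(\xi,\eta)$ range over $\{\pm1\}^p\times\{\pm1\}^{n-p}$, and define
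$$T=\begin{bmatrix}\alpha R&0\\ \frac\alpha p\,\Omega\eta\xi^\top R&B/\sqrt g\end{bmatrix}.$$
The averages in (12) again hold. We have $\eta^\top\Omega\eta=p(\alpha^{-2}-1)$ and
$$I-TT^\top=\begin{bmatrix}(1-\alpha^2)I&-\frac{\alpha^2}p\xi\eta^\top\Omega\\ -\frac{\alpha^2}p\Omega\eta\xi^\top&\Omega-\frac{\alpha^2}p\Omega\eta\eta^\top\Omega\end{bmatrix}.$$
This matrix annihilates $y$. Its Schur complement is $\Omega-\Omega\eta\eta^\top\Omega/(\eta^\top\Omega\eta)\succeq0$, which completes (12). ∎

### C. Proof of Theorem 4

Write $\delta=1-a^2$, $m=n-1$ and $\epsilon=c\,\delta^{3/2}/\sqrt{m\kappa}$. We show that the critical value of $c$ is $c_*=2/3^{3/2}$.

**Boundedness for $c<c_*$.** Let $M=\|X\|$, and let $u$ be a unit eigenvector of $X^+$ for $M^+=\|X^+\|$. Split the vectors in (7) as $z_i=\zeta_iu+y_i$ with $y_i\perp u$. Then
$$\sum_i\zeta_i^2=\frac1{M^+},\qquad\sum_i\zeta_iy_i=0,\qquad\sum_iy_i^\top X^+y_i=m.$$
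Also $\sum_iS_{j(i)}z_iz_i^\top=I$. With $S_0=A_0XA_0^\top+\Sigma$, this gives
$$1=\sum_i\zeta_i^2\,u^\top S_{j(i)}u+\sum_i\zeta_i\,u^\top(S_{j(i)}-S_0)y_i .$$
We have $S_j-S_0=(A_j-A_0)XA_j^\top+A_0X(A_j-A_0)^\top$. Since $X^+\succeq A_jXA_j^\top$ and $X^+\succeq I$,
$$|u^\top(S_j-S_0)y|\le\epsilon(\sqrt M+M)\sqrt{y^\top X^+y}.$$
The Cauchy–Schwarz inequality yields
$$1\le\frac{(a+\epsilon)^2M+\kappa}{M^+}+\epsilon(M+\sqrt M)\sqrt{\frac m{M^+}}.$$
If $M\le3\kappa/\delta<M^+$, the right side is at most
$$1-\big(\tfrac23-\sqrt3\,c\big)\delta+O(\delta^{3/2}).$$
This is less than one for small $\delta$, a contradiction. Since $\|X_1\|\le\kappa$, we obtain $\|X_k\|\le3\kappa/\delta$ for all $k$.

**Divergence for $c>c_*$.** Take
$$A(\theta)=\begin{bmatrix}a&0\\ \theta&0\end{bmatrix},\qquad\theta\in\mathbb R^m,\quad\|\theta\|_1\le\epsilon,\qquad\Sigma=\operatorname{diag}(\kappa,I).$$
By symmetry, the iterates have the form $\operatorname{diag}(x,yI)$. Put $p=a^2x+\kappa$, $q=1+\epsilon^2x$ and $r=a\epsilon x/\sqrt{pq}$.

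The constraints are $x^+=p(1+t)$ with $t>0$, and $y^+\ge q(1+r^2/t)$. Minimizing $(1+t)(1+r^2/t)^m$ gives $t^2=r^2(m+(m-1)t)$, so $t\ge\sqrt m\,r$. Writing $x=\kappa s/\delta$ and using $p\ge a^2x$, we obtain
$$\frac{x^+}x\ge1+\delta\Big(-1+\frac1s+\frac{a^2c\sqrt s}{\sqrt{1+c^2\delta^2s/m}}\Big).$$
Fix $c'\in(c_*,c)$. For small $\delta$, the last term is at least $c'\sqrt s$ when $s\le9$, and
$$1/s+c'\sqrt s\ge3(c'/2)^{2/3}>1.$$
For $s\ge9$, monotonicity shows that the last term alone is at least $3c'>1$. Thus $x^+/x$ is uniformly larger than one. ∎

### D. Proof of Theorem 5

Put $\rho=\theta_0+\epsilon$ and $\sigma^2=1-\phi^2$. Use coordinates $(e_i,w_i,\xi_{i+1},\dots)$, where $\xi_l=w_l-\phi w_{l-1}$. We claim that, for $i\le k-1$, the matrix $Y_i$ has the form $\operatorname{diag}(C_i,\sigma^2I)$, where
$$C_i=\begin{bmatrix}x&c\\ c&y\end{bmatrix},\qquad c>0,$$
does not depend on $k$. Initially, $x=y=1$ and $c=\phi$.

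For $i\le k-2$, the inner bound leaves two vertex matrices of this form. Their leading blocks are
$$\begin{bmatrix}D&\phi(\theta c+y)\\ \phi(\theta c+y)&F\end{bmatrix},\qquad\theta=\theta_0\pm\epsilon,$$
with $D=\rho^2x+2\rho c+y$ and $F=\phi^2y+\sigma^2$. After the diagonal is scaled to one, both blocks have eigenvectors $(1,\pm1)$. Lemma 1 then proves the claim and gives
$$x^+=(1+\delta)D,\quad y^+=(1+\delta)F,\quad c^+=\phi(\theta_0c+y),\quad\delta=\frac{\phi\epsilon c}{\sqrt{DF}}.$$
The output $\bar X_k$ is the value of $D$ at $i=k-1$. By induction, $y\ge1$, so $\phi^2y\le F\le y$.

Set $t=\sqrt{x/y}$ and $r=c/y$. Since $c^2\le xy$,
$$t^+=\sqrt{D/F}\le\frac{\rho t+1}\phi,\qquad r^+\le\frac{\theta_0r+1}\phi .$$
Hence $t\le1/(\phi-\rho)$ and $r\le1/(\phi-\theta_0)$ at every step. In particular, $D/y$ lies between $1$ and a constant, so it suffices to study $y$.

From $D\ge(\theta_0c+y)^2/y$, we get $\delta\le\epsilon r/(1+\theta_0r)\le\epsilon/\phi$. Therefore
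$$y^+\le(1+\epsilon/\phi)(\phi^2y+\sigma^2),$$
which proves (i).

For (ii), let $\psi=\phi^2/(\phi+\epsilon)$. Then $r^+\ge\psi(\theta_0r+1)$, so $\liminf r\ge\psi/(1-\psi\theta_0)$. Moreover,
$$\delta=\frac{\phi\epsilon c}{Ft^+}\ge\phi\epsilon(\phi-\rho)\,r .$$
Thus $\liminf\delta\ge\epsilon\chi$. The conclusion follows from $y^+\ge\phi^2(1+\delta)y$. ∎

### E. Lemmas

The first lemma is the standard matrix form of John's conditions [6].

**Lemma 1.** *(Optimality conditions)* Let $S_j\succ0$. Then $X=\mathcal L(S_j)$ if and only if $X\succeq S_j$ for all $j$ and there are $Z_j\succeq0$ with
$$\sum_jZ_j=X^{-1},\qquad(X-S_j)Z_j=0 .$$
The map $\mathcal L$ is continuous and commutes with invertible congruences. For diagonal matrices, it is the entrywise maximum.

*Proof.* The matrix $Q=X^{-1}$ maximizes the strictly concave function $\log\det Q$ subject to $Q\preceq S_j^{-1}$. This problem is strictly feasible. Its necessary and sufficient optimality conditions are $X=\sum_j\Lambda_j$ and $(S_j^{-1}-Q)\Lambda_j=0$, with $\Lambda_j\succeq0$. Set $Z_j=Q\Lambda_jQ$.

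Continuity follows from the maximum theorem and uniqueness. Congruences multiply all determinants by the same factor. In the diagonal case, uniqueness and symmetry under sign changes force $X$ to be diagonal. ∎

Splitting the $Z_j$ into rank-one terms gives (7). The next lemma turns the nonlinear eigenvectors of [5] into exact solutions with noise.

**Lemma 2.** *(Geometric solutions)* Suppose that $A_j\Sigma A_j^\top\preceq g\Sigma$ for all $j$, and that there are $Z_j\succeq0$ with
$$\sum_jZ_j=\Sigma^{-1},\qquad(g\Sigma-A_j\Sigma A_j^\top)Z_j=0 .$$
Then (3) holds. In particular, it holds if the $A_j$ are invertible and $\mathcal L(A_j\Sigma A_j^\top)=g\Sigma$.

*Proof.* If $X_k=c\Sigma$, then
$$(cg+1)\Sigma-(A_jX_kA_j^\top+\Sigma)=c\,(g\Sigma-A_j\Sigma A_j^\top).$$
Lemma 1, with multipliers $Z_j/(cg+1)$, gives $X_{k+1}=(cg+1)\Sigma$. ∎

**Lemma 3.** *(A scalar comparison)* Let $d\ge2$, $c,C\ge0$, and let $g$ be the largest positive solution of $\varphi(g)=N$, where $\varphi(t)=t+ct^{1-d}$. Suppose that positive sequences satisfy $0<\pi_{\min}\le\pi_k\le s_k^d$ and
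$$s_{k+1}\big(1+c\,\pi_k/\pi_{k+1}\big)\le Ns_k+C .$$
Then $\limsup_k s_k^{1/k}\le\max\{1,g\}$, and $s_k$ is bounded if $g<1$.

*Proof.* Fix $t>g$ with $t\ne1$. Then $\varphi(t)>N$ and $\varphi'(t)>0$. Put $\nu=ct^{-d}/(1+ct^{-d})$. The inequality $\varphi'(t)>0$ is equivalent to $d\nu<1$.

For $r>0$, the weighted arithmetic–geometric mean inequality gives
$$1+cr=\frac{\varphi(t)}t\,(1-\nu+\nu t^dr)\ge\frac{\varphi(t)}t\,(t^dr)^\nu .$$
Apply this with $r=\pi_k/\pi_{k+1}$. The quantity $V_k=s_k/\pi_k^\nu$ then satisfies
$$V_{k+1}\le t^{1-d\nu}V_k+C'$$
for a constant $C'$. Since $V_k\ge s_k^{1-d\nu}$, it follows that $s_k=O(\max\{1,t\}^k)$. Let $t\downarrow g$, or choose $t<1$ when $g<1$. ∎
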